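\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Err{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\restate}[2]{\medskip\noindent\textbf{Restatement of Theorem~\ref{#1}.} \emph{#2}}

\begin{document}
\title{The Price of Switching: The Exact Convergence Rate of MiMuon\\ and the Safe Ways to Mix Muon with Momentum SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muon and momentum SGD both find stationary points of smooth nonconvex problems at the rate $O(T^{-1/4})$. The MiMuon optimizer of Huang, Luo and Chen switches between them, orthogonalizing the momentum only when its singular values are $\tau$ apart, and was claimed to keep this rate. We show that switching can make the mixture slower than both of its components. With the proposed hyperparameters, the worst-case rate of MiMuon is $\Theta(T^{-1/8})$. With the best step size $\eta$ and momentum parameter $\beta\ge\eta$, it is still $\Theta(T^{-1/8})$ when $\tau\le T^{-1/4}$, and we determine it up to a logarithm for all larger $\tau\le1$. The cause is that the switch can drive the loss upward. We then characterize the mixtures that avoid this. A momentum method whose update is a generalized gradient field is stable for small steps at every bounded ratio $\eta/\beta$. Every other one climbs forever on some smooth loss, even with exact gradients. Consequently, a safe switch between Muon and momentum SGD must be locally a function of one statistic, $\|M\|_*-\frac12\|M\|_{\rm F}^2$. Both tests proposed for MiMuon fail this condition at every threshold. A test based on this statistic is safe and, with a small threshold, attains the rate $O(T^{-1/4})$.
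\end{abstract}

\section{Introduction}
Muon~\cite{jordan} trains a weight matrix by moving along the polar factor of its momentum, whereas momentum SGD (SGDM) moves along the momentum itself. Because the two methods keep the same state, it is natural to combine them. Huang, Luo and Chen~\cite{mimuon} proposed MiMuon for this purpose, with the aim of improving generalization. It takes a Muon step if the singular values of the momentum are well separated, and an SGDM step otherwise. Their implementation tests the Frobenius norm instead.

The convergence of each component is well understood. SGDM~\cite{liu} and Muon~\cite{li,shen} have the rate $O(T^{-1/4})$, which is optimal in high dimension~\cite{arjevani}, and Tao et al.~\cite{tao} recently proved matching upper and lower bounds for both under operator-norm smoothness. Hamiltonian descent~\cite{maddison} and the Lion-$\mathcal K$ theory~\cite{lionk,muonk} give a Lyapunov function whenever the update is a subgradient of a convex function of the momentum. Known failures of Muon-type methods come from nonsmooth losses~\cite{parshakova}, from stochastic gradients~\cite{do}, or from updates that are not descent directions~\cite{smirnova}.

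These results do not cover the switch in MiMuon. The only guarantee we know is Theorem~3 of~\cite{mimuon}, which bounds the average gradient norm by a multiple of
\begin{equation}\label{eq:b}
b=\frac1{\eta T}+\frac\eta\beta+\sqrt\beta ,
\end{equation}
as for Muon. (It also has a term $1/\sqrt{\beta T}$, which is at most $b$.) Its proof treats the SGDM steps with the identity $2\ip XY=\|X\|^2+\|Y\|^2-\|X-Y\|^2$, but omits the squares. One might expect a repair to affect only the first term of $b$. We show that all three terms must be replaced by their square roots, and we identify the property of the switch that is responsible.

\begin{table}[t]
\centering
\caption{Worst-case average gradient norm, and safety in the sense of Definition~\ref{def:safe}. ``Tuned'' means the best choice of $0<\eta\le\beta\le1$. The MiMuon rows use the gap test.}
\label{tab:1}
\begin{tabular}{l|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Rate}&\textbf{Safe}\\\hline
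SGDM&\cite{liu}&$O(T^{-1/4})$&yes\\
Muon&\cite{li,shen}&$O(T^{-1/4})$&yes\\\hline
MiMuon, parameters of~\cite{mimuon}&Theorems~\ref{th:up}, \ref{th:low}&$\Theta(T^{-1/8})$&no\\
MiMuon, tuned, $\tau\le T^{-1/4}$&Theorem~\ref{th:tuned}&$\Theta(T^{-1/8})$&no\\
MiMuon, tuned, $T^{-1/4}\le\tau\le T^{-1/6}$&Theorem~\ref{th:tuned}&$\tilde\Theta((T\tau^3)^{-1/2})$&no\\
MiMuon, tuned, $T^{-1/6}\le\tau\le1$&Theorem~\ref{th:tuned}&$\tilde\Theta(T^{-1/4})$&no\\\hline
Energy test, $\tau\le T^{-1/4}$&Theorem~\ref{th:fix}&$O(T^{-1/4})$&yes\\\hline
\end{tabular}
\end{table}

\subsection*{Contributions}
Table~\ref{tab:1} summarizes the results.
\begin{itemize}
\item[1)] We prove that the worst-case error of MiMuon is $\Theta(\min\{1,\sqrt b\})$ whenever $\tau$ is small compared with $\eta/\beta+\sqrt\beta$, and we find the tuned rate for every threshold. For $\tau\le\epsilon^2$, accuracy $\epsilon$ takes $\Theta(\epsilon^{-8})$ steps, against $O(\epsilon^{-4})$ for either component. The hard problems have $2\times2$ parameters.
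\item[2)] We prove a converse to the Lyapunov theory of~\cite{maddison,lionk}: an update map without a potential increases some smooth loss linearly in time. No continuity of the map is assumed.
\item[3)] We classify the safe mixtures of Muon and SGDM, and obtain a safe replacement for the test in MiMuon.
\end{itemize}
The mechanism has classical relatives. Switching can destabilize stable systems~\cite{liberzon}, and a force with nonzero curl does work around closed loops~\cite{berry}. Prescribing a trajectory and then interpolating a loss is also an established method~\cite{drori,goujaud}. To our knowledge the rates, the converse and the classification are new. We do not study the generalization bounds of~\cite{mimuon}.

\section*{Notations}
Matrices lie in $\R^{m\times n}$, with $r=\min(m,n)\ge2$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_i$ for singular values. If $M=U\Sigma V^\top$ is a compact SVD, then $P(M)=UV^\top$, with $P(0)=0$. Thus $P(M)$ is a subgradient of $\|\cdot\|_*$ at $M$, $\ip{P(M)}M=\|M\|_*$, and $\|P(M)\|\le\sqrt r$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Positive constants $c,C$ may change from line to line and depend only on $r$ unless stated otherwise.

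\section{Preliminaries}
\subsection{Problem Setup}
We minimize $F(W)=\E_\xi f(W;\xi)$ using independent samples $\xi_t$. Every method in this paper has the form
\begin{equation}\label{eq:it}
M_t=(1-\beta)M_{t-1}+\beta\nabla f(W_{t-1};\xi_t),\qquad W_t=W_{t-1}-\eta\,\Phi(M_t),
\end{equation}
with $W_0=M_0=0$, $\eta>0$ and $\beta\in(0,1]$. \emph{Exact gradients} means $f=F$. We call $\Phi$ an \emph{update map} if it is bounded on bounded sets and $\ip{\Phi(M)}M$ has a positive lower bound on every compact set that avoids $0$.

\subsection{Definition of Safety}
The term $\eta/\beta$ in~\eqref{eq:b} measures how far the momentum lags behind the gradient. It persists if $\eta$ and $\beta$ tend to zero together. We call a method safe if this lag causes no lasting error.

\begin{definition}[Safety]\label{def:safe}
An update map is \emph{safe} if, with exact gradients and for all $B,R>0$,
\[
\lim_{\beta\to0}\ \sup_{\eta,F}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\|\nabla F(W_t)\|=0 .
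\]
The supremum is over $\eta>0$ and over all $F$ that are bounded below, $B$-Lipschitz, and $L$-smooth with $L\eta/\beta\le R$.
\end{definition}

\subsection{Potentials}
Let $\bar\Phi(M)$ be the set of all limits of $\Phi(M_k)$ along sequences $M_k\to M$. It contains $\Phi(M)$. A \emph{curve} is a continuous, piecewise $C^{1,1}$ map on a compact interval.

\begin{definition}[Potential]\label{def:pot}
A locally Lipschitz function $K$ is a \emph{potential} for $\Phi$ if, for every curve $\gamma$ and almost every $u$, we have $(K\circ\gamma)'(u)=\ip V{\gamma'(u)}$ for all $V\in\bar\Phi(\gamma(u))$.
\end{definition}
This is the notion of a conservative field of Bolte and Pauwels~\cite{bolte}, tested on smoother curves. For continuous $\Phi$ it says that $\Phi=\nabla K$. A convex function is a potential for any selection of its subgradients, as one sees by applying the subgradient inequality on both sides of $u$.

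\section{Mixed Muon Optimizers}
A \emph{gate} is a Borel function $a(M)\in[0,1]$ of the singular values of $M$. It defines the update map
\[
\Phi_a(M)=a(M)P(M)+(1-a(M))M .
\]
Muon is $a\equiv1$ and SGDM is $a\equiv0$. A \emph{test} is a gate with values in $\{0,1\}$, as in Algorithm~\ref{alg:1}. We call step $t$ \emph{open} if $a(M_t)=1$ and \emph{closed} if $a(M_t)=0$.

\begin{algorithm}[h]
\caption{Mixed Muon with a test}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta$, $\beta$ and a test. Set $W_0=M_0=0$.
\FOR{$t=1,\dots,T$}
\STATE $M_t=(1-\beta)M_{t-1}+\beta\nabla f(W_{t-1};\xi_t)$
\STATE $W_t=W_{t-1}-\eta P(M_t)$ if $M_t$ passes the test, and $W_t=W_{t-1}-\eta M_t$ if not
\ENDFOR
\end{algorithmic}
\end{algorithm}

We consider three tests with a threshold $\tau>0$.
\begin{itemize}
\item The \emph{gap test} passes if $\kappa(M)\ge\tau$, where $\kappa(M)$ is the least distance between two nonzero singular values, counted with multiplicity. This is MiMuon~\cite[Algorithm~2]{mimuon} with zero weight decay. That paper does not discuss rank at most one. There we set $\kappa(M)=\|M\|$, so that $\kappa=|\sigma_1-\sigma_2|$ on all $2\times2$ matrices.
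\item The \emph{Frobenius test} passes if $\|M\|\ge\tau$. This is the practical version in~\cite{mimuon}.
\item The \emph{energy test}, for $\tau<1/2$, passes if $Q(M)\ge\tau$ or $\|M\|\ge1$, where
\[
Q(M)=\|M\|_*-\tfrac12\|M\|^2=\tfrac12\Big(r-\sum_{i=1}^r(\sigma_i-1)^2\Big).
\]
\end{itemize}
The statistic $Q$ is the difference between the potentials of Muon and SGDM. Once $P(M)$ is known, it costs two inner products. At full rank $\|M-P(M)\|^2=r-2Q(M)$, so it also measures the distance between the two candidate updates.

\section{Convergence Analysis}\label{sec:rate}
We use the assumptions of~\cite{mimuon}, with the constants set to one.

\begin{assumption}[Smoothness and initial gap]\label{as:1}
$F$ is $1$-smooth and $F(0)-\inf F\le1$.
\end{assumption}
\begin{assumption}[Sample losses]\label{as:2}
Each $f(\cdot;\xi)$ is nonnegative, differentiable and $1$-Lipschitz, and $\E\nabla f(W;\xi)=\nabla F(W)$. In particular, the variance is at most one.
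\end{assumption}

In this section $T\ge3$, $0<\tau\le1$ and $0<\eta\le\beta\le1$. For $\eta>\beta$ the bound~\eqref{eq:b} exceeds the Lipschitz constant. Define
\[
\Err=\sup\frac1T\sum_{t<T}\E\|\nabla F(W_t)\|,\qquad \delta=\frac\eta\beta+\sqrt\beta,\qquad b_0=\frac1{\eta T}+\eta ,
\]
where the supremum is over all problems satisfying the two assumptions. Always $\Err\le1$.

\begin{theorem}[Upper bounds]\label{th:up}
(a) Every gate has $\Err\le C\sqrt b$.

(b) There is $C_*=C_*(r)$ such that, if $\tau\ge C_*(\eta/\beta+\sqrt{\beta\ln T})$, the gap test has $\Err\le C\sqrt{b_0}$. In this case the expected fraction of open steps is at most $Cb_0/\tau$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:low}
There is an absolute constant $c>0$ such that the gap test satisfies the following.

(a) For every $\tau$, we have $\Err\ge c\min\{1,\sqrt{b_0}\}$.

(b) If $\tau\le c\delta$, then $\Err\ge c\min\{1,\sqrt b\}$.
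\end{theorem}

\begin{remark}
For the choice $\eta=T^{-3/4}$, $\beta=T^{-1/2}$ of~\cite{mimuon}, parts (a) of the two theorems give $\Err=\Theta(T^{-1/8})$ at every threshold. Hence Theorem~3 of~\cite{mimuon} is false as stated.
\end{remark}

\begin{remark}
Theorem~\ref{th:low}(a) uses standard examples for SGD. Part (b) is the effect of switching. On a ramp of slope about $\delta$, the gate can open mainly when lag or noise makes the step point uphill. These steps have length about $\eta$, while the closed steps back down have length about $\eta\delta$. The method therefore gains height of order $\eta T\delta$. This is enough to pay for $T/2$ closed steps down a slope of order $\sqrt\delta$. Either lag alone or bounded symmetric noise alone produces the climb.
\end{remark}

\begin{theorem}[Tuned rate]\label{th:tuned}
For the gap test, $c\,\varrho\le\inf_{0<\eta\le\beta\le1}\Err\le C\varrho\sqrt{\ln T}$, where
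\[
\varrho=\begin{cases}T^{-1/8},&\tau\le T^{-1/4},\\ (T\tau^3)^{-1/2},&T^{-1/4}\le\tau\le T^{-1/6},\\ T^{-1/4},&T^{-1/6}\le\tau\le1.\end{cases}
\]
In the first range the logarithm can be omitted.
\end{theorem}

\begin{remark}
For fixed $\tau$, retuning eventually restores the exponent $1/4$. By Theorem~\ref{th:up}(b), the tuning we use for this orthogonalizes on a vanishing fraction of the steps. At every small accuracy $\epsilon\ge\sqrt\tau$, the cost is $\Theta(\epsilon^{-8})$ steps.
\end{remark}

\section{Safety Analysis}
We now ask which switches can climb. The first result applies to every update map.

\begin{theorem}[Dichotomy]\label{th:dich}
An update map is safe if and only if it has a potential. If it has none, there are $C,\beta_0>0$, depending only on the map, with the following property. For all $\beta\le\beta_0$ and $\eta>0$, there is a nonnegative, $C$-Lipschitz, $(C\beta/\eta)$-smooth $F$ with $F(0)\le C\eta/\beta$ on which iteration~\eqref{eq:it} with exact gradients satisfies
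\[
F(W_t)\ge\eta t\qquad\text{for all }t\ge0 .
\]
\end{theorem}

To apply this to gates, divide the complement of $\{Q=1/2\}$ into three open regions:
\[
\mathcal R_0=\{Q<\tfrac12,\ \sigma_{\max}<1\},\qquad \mathcal R_1=\{Q>\tfrac12\},\qquad \mathcal R_2=\{Q<\tfrac12,\ \sigma_{\max}>1\}.
\]
They cover it because $\sigma_{\max}=1$ implies $Q\ge1/2$.

\begin{theorem}[Safe gates]\label{th:class}
(a) If $\Phi_a$ is safe, there are functions $\alpha_0,\alpha_1,\alpha_2$ of one variable such that $a=\alpha_i\circ Q$ almost everywhere on $\mathcal R_i$.

(b) If $a=\alpha_i\circ Q$ on each $\mathcal R_i$, where each $\alpha_i:\R\to[0,1]$ has finitely many discontinuities, then $\Phi_a$ is safe.

(c) The gap test and the Frobenius test are unsafe for every $\tau>0$.
\end{theorem}

\begin{remark}
Take $\eta=C\beta$ in Theorem~\ref{th:dich}. With either test of~\cite{mimuon}, any threshold, and arbitrarily small steps, MiMuon then drives a $1$-smooth nonnegative loss to infinity. Muon, SGDM and their constant blends are all safe.
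\end{remark}

\begin{theorem}[Energy test]\label{th:fix}
The energy test is safe, and has the following properties.

(a) Let gradients be exact, let $F$ be $L$-smooth and bounded below, and let $\eta\le\tau/(rL)$. Then for every $\beta\in(0,1]$ we have $F(W_t)\le F(0)$ for all $t$, and $\nabla F(W_t)\to0$.

(b) In the setting of Section~\ref{sec:rate}, $\Err\le Cb+2\tau$.
\end{theorem}

\begin{remark}
With $\eta=T^{-3/4}$, $\beta=T^{-1/2}$ and $\tau\le T^{-1/4}$, part (b) gives $O(T^{-1/4})$. Its proof also applies to the Frobenius test, so the slow rates of Section~\ref{sec:rate} are specific to the gap test. Part (a) fails for both tests of~\cite{mimuon}. It holds for the energy test because that test has a convex potential, and so belongs to the Lion-$\mathcal K$ family~\cite{lionk}.
\end{remark}

\section{Conclusion}
Switching on singular value gaps can square the iteration complexity of Muon, because the switch can supply energy. A mixture of Muon and SGDM avoids this only if its gate is locally a function of the difference between their potentials. Our rates concern the setting of~\cite{mimuon}: exact polar factors, one constant step size for both branches, and the average gradient norm. We have not determined the rate for $\eta>\beta$, for positive weight decay, or for the best iterate. The hard losses depend on the hyperparameters, and they do not contradict the experiments in~\cite{mimuon}.

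{\small
\begin{thebibliography}{99}
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{azagra} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 2018.
\bibitem{berry} M. Berry, P. Shukla. Classical dynamics with curl forces, and motion driven by time-dependent flux. \emph{J. Phys. A}, 2012.
\bibitem{bolte} J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 2021.
\bibitem{muonk} L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054.
\bibitem{lionk} L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. \emph{ICLR}, 2024.
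\bibitem{do} T. Do, S. Dereich, A. Jentzen. On MUON optimization: from non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations. arXiv:2608.04607.
\bibitem{drori} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{goujaud} B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
\bibitem{mimuon} F. Huang, Y. Luo, S. Chen. MiMuon: mixed Muon optimizer with improved generalization for large models. arXiv:2605.19619.
\bibitem{jordan} K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{li} J. Li, M. Hong. A note on the convergence of Muon. arXiv:2502.02900.
\bibitem{liberzon} D. Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\bibitem{liu} Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. \emph{NeurIPS}, 2020.
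\bibitem{maddison} C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet. Hamiltonian descent methods. arXiv:1809.05042.
\bibitem{parshakova} T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{shen} W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737.
\bibitem{smirnova} M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674.
\bibitem{tao} H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: a complexity-theoretic separation from SGD. arXiv:2611.41906.
\end{thebibliography}}

\appendix
\section{An Interpolation Lemma}
The deterministic examples prescribe gradients along a path. The next lemma turns them into a loss. Its extension formula follows~\cite{azagra}. We include the proof because we also need a lower bound on the loss.

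\begin{lemma}\label{lem:int}
Let $(W_t,G_t)_{t\ge0}$ be a finite or infinite sequence with $\|G_t\|\le B$. Define the \emph{heights} by $F_0=0$ and
\[
F_t=F_{t-1}+\tfrac12\ip{G_{t-1}+G_t}{W_t-W_{t-1}},
\]
and suppose that they are bounded below. Assume that, for some $\ell>0$ and $A\ge1$:
\begin{itemize}
\item[(i)] $\|G_t-G_{t-1}\|\le\ell\|W_t-W_{t-1}\|$ for all $t$;
\item[(ii)] for all $i<t$, either $G_i=\dots=G_t$, or $\sum_{j=i+1}^t\|W_j-W_{j-1}\|\le A\|W_t-W_i\|$.
\end{itemize}
Then some $13AB$-Lipschitz, $8A^2\ell$-smooth $F$ satisfies $F(W_t)=F_t$, $\nabla F(W_t)=G_t$ and $\inf F\ge\inf_tF_t-B^2/\ell$.
\end{lemma}

\begin{proof}
Let $l_t(W)=F_t+\ip{G_t}{W-W_t}$ and $d=\|W_i-W_t\|$. The difference $F_i-F_t$ is the integral of the linearly interpolated gradients along the polygonal path. Hence
\[
|F_i-l_t(W_i)|\le\min\{\tfrac12\ell A^2d^2,\,2ABd\},\qquad \|G_i-G_t\|\le\min\{\ell Ad,\,2B\}.
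\]
Put $\lambda=8A^2\ell$ and $H(u)=\int_0^u\min\{\lambda w,12AB\}\,dw$. For any $W$, let $u=\max\{\|W-W_i\|,\|W-W_t\|\}$. Since $d\le2u$,
\[
l_i(W)-l_t(W)\le\min\{4A^2\ell u^2,\,6ABu\}\le H(u)\le H(\|W-W_t\|)+\tfrac\lambda2\|W-W_i\|^2 .
\]
Therefore $v(W)=\inf_t\,[\,l_t(W)+H(\|W-W_t\|)\,]$ satisfies
\begin{equation}\label{eq:sand}
|v(W)-l_i(W)|\le\tfrac\lambda2\|W-W_i\|^2\qquad\text{for all }i .
\end{equation}
Moreover, $v$ is $13AB$-Lipschitz, $v-\frac\lambda2\|\cdot\|^2$ is concave, and $v\ge\inf_tF_t-B^2/(2\lambda)$.

Let $F(W)=\inf\E[v(W+X)+\frac\lambda2\|X\|^2]$, the infimum being over finitely supported $X$ with mean zero. The formula preserves these three properties. Also, $F+\frac\lambda2\|\cdot\|^2$ is the convex envelope of $v+\frac\lambda2\|\cdot\|^2$. Thus $F$ is both $\lambda$-semiconvex and $\lambda$-semiconcave, so it is $\lambda$-smooth. We have $F\le v$, and the lower bound in~\eqref{eq:sand} becomes affine after adding $\frac\lambda2\|\cdot\|^2$. So $F$ satisfies~\eqref{eq:sand} too, which gives the required values and gradients.
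\end{proof}

\section{Convergence Analysis}
We write $\rho=\eta/\beta\le1$, $\Lambda=\eta T$, $G_t=\nabla F(W_t)$ and $\Phi_t=\Phi(M_t)$.

\subsection{Upper Bounds}
\restate{th:up}{(a) Every gate has $\Err\le C\sqrt b$. (b) If $\tau\ge C_*(\rho+\sqrt{\beta\ln T})$, the gap test has $\Err\le C\sqrt{b_0}$ and an expected fraction at most $Cb_0/\tau$ of open steps.}

\begin{proof}
We have $\|M_t\|\le1$ and $\|\Phi_t\|\le\sqrt r$. Separate lag from noise by writing $M_t=G_{t-1}-X_t+Y_t$, where
\[
Y_t=\sum_{j\le t}\beta(1-\beta)^{t-j}\big(\nabla f(W_{j-1};\xi_j)-G_{j-1}\big),
\]
$X_1=(1-\beta)G_0$ and $X_{t+1}=(1-\beta)(X_t+G_t-G_{t-1})$. Let $\Sigma_G,\Sigma_X,\Sigma_\Phi$ be the sums over $1\le t\le T$ of $\E\|G_{t-1}\|^2$, $\E\|X_t\|^2$ and $\E\|\Phi_t\|^2$. Orthogonality of martingale increments, Young's convolution inequality and smoothness give, respectively,
\begin{equation}\label{eq:basic}
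\E\|Y_t\|^2\le\beta,\qquad \Sigma_X\le\frac2\beta+2\rho^2\Sigma_\Phi,\qquad \sum_{t=1}^T\E\ip{G_{t-1}}{\Phi_t}\le\frac1\eta+\frac\eta2\Sigma_\Phi .
\end{equation}
Since $\Sigma_\Phi\le rT$ and $1/\sqrt{\beta T}\le b$, it follows that
\begin{equation}\label{eq:track}
\frac1T\sum_{t=1}^T\E\|M_t-G_{t-1}\|\le Cb,\qquad \frac1T\sum_{t=1}^T\E\ip{M_t}{\Phi_t}\le Cb .
\end{equation}
Every gate has $\ip{M_t}{\Phi_t}\ge\|M_t\|^2$. Thus $\Err\le C\sqrt b+Cb$, and (a) follows because $\Err\le1$.

For (b), we claim that whenever $\|Y_t\|\le\tau/(24\sqrt r)$,
\begin{equation}\label{eq:step}
\ip{G_{t-1}}{\Phi_t-Y_t}\ge\frac12\|G_{t-1}\|^2+\frac\tau4\,a(M_t)-\frac{8r}\tau\|X_t\|^2 .
\end{equation}
On a closed step the left side is $\|G_{t-1}\|^2-\ip{G_{t-1}}{X_t}$, and the claim is immediate. On an open step, $\|M_t\|_*$ is at least $\tau$ and at least $\|G_{t-1}\|-\|X_t\|-\|Y_t\|$. Averaging these bounds shows that the left side is at least
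\[
\tfrac\tau2+\tfrac12\|G_{t-1}\|-2\sqrt r\|X_t\|-3\sqrt r\|Y_t\| .
\]
Now use $\|G_{t-1}\|\le1$ and $2\sqrt r\|X_t\|\le\tau/8+8r\|X_t\|^2/\tau$.

A Hilbert space martingale that starts at zero and has increments bounded by $c_j$ exceeds $v$ in norm with probability at most $2\exp(-v^2/(2\sum c_j^2))$~\cite[Theorem~3.5]{pinelis}. For $Y_t$ we have $\sum c_j^2\le4\beta$. So for large $C_*$, inequality~\eqref{eq:step} fails with probability at most $2/T$, and then by at most $C$.

Next let $k_t=\E\ip{G_{t-1}}{Y_t}$. Then $k_1=0$ and $k_{t+1}=(1-\beta)(k_t+\E\ip{G_t-G_{t-1}}{Y_t})$. Hence
\[
\sum_{t=1}^T|k_t|\le\rho\sum_{t=1}^T\E\big[\|\Phi_t\|\|Y_t\|\big]\le\tfrac\rho2(\Sigma_\Phi+\beta T).
\]
Let $N$ be the expected number of open steps. Sum~\eqref{eq:step}, and use~\eqref{eq:basic} and $\rho\le\tau$, to obtain
\[
\tfrac12\Sigma_G+\tfrac\tau4N\le C\big(1/\eta+\eta T+\rho\Sigma_\Phi\big).
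\]
Also $\Sigma_\Phi\le rN+3(\Sigma_G+\Sigma_X+\beta T)$. For small $\rho$, this and~\eqref{eq:basic} give $\Sigma_\Phi\le C(N+\Sigma_G+1/\beta+\beta T)$. Since $\rho\le\tau/C_*$, the terms in $N$ and $\Sigma_G$ can be absorbed on the left. We get $\Sigma_G+\tau N\le CTb_0$, which proves (b).
\end{proof}

\subsection{Lower Bounds}
All constants in this subsection are absolute. Let $I={\rm diag}(1,1)$ and $Z={\rm diag}(1,-1)$, padded with zeros to size $m\times n$. Use the coordinates $p=\ip WI/2$ and $q=\ip WZ/2$. The momenta will have the form $M_t=x_tI+y_tZ$, for which
\begin{equation}\label{eq:2x2}
\kappa(M_t)=2\min\{|x_t|,|y_t|\},\qquad P(M_t)={\rm sign}(x_t)I\quad\text{if }|x_t|>|y_t| .
\end{equation}
All sample losses below are bounded below, and we add a constant to make them nonnegative.

\begin{lemma}[Climbing by lag]\label{lem:lag}
Let $d=10^{-3}$ and $s=d\rho/150$. If $\beta\le d$, $\tau\le s/5$ and $\Lambda\ge20$, then $\Err\ge c\sqrt\rho$, even with exact gradients.
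\end{lemma}

\begin{proof}
Let $k=\lceil d/\beta\rceil$, so that $d\le k\beta\le2d$. Let $S=\sqrt{ds}/3$, so that $4s\le S\le d$. We prescribe the gradient $G_{t-1}=g_tI+h_tZ$ used at step $t$, run the algorithm on this sequence, and apply Lemma~\ref{lem:int}. We will always have $x_t>|y_t|$ for $t\ge1$. So step $t$ is open exactly when $|y_t|\ge\tau/2$, and in that case it changes the height by $-\eta(g_t+g_{t+1})$.

\emph{The climb.} We alternate two stages, beginning with a coast of sign $+$.

A \emph{coast} of sign $\pm$ holds $(g,h)=(s,\pm\tau)$ up to and including the first step with $\pm y_t\ge\tau/2$. It starts with $0\le x\le s$ and $-0.51\tau\le\pm y\le0$. Each step multiplies both $s-x$ and $\tau\mp y$ by $1-\beta$. So the coast lasts at most $2/\beta$ steps, and it ends with $s/2\le x\le s$ and $\tau/2\le\pm y\le(1+\beta)\tau/2$.

A \emph{push} of $5k$ steps follows. We describe it after a coast of sign $+$; for the other sign, negate $h$ and $y$. At its $j$th step,
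\[
g=s-\frac{2s}k\min\{j,5k-j\}.
\]
The value of $h$ is $\tau$ for $j\le4k$, and then decreases linearly to $-\tau$ at $j=5k$. While $y\ge\tau/2$, it rises by at most $\beta\tau/2$ per step, so $y\le\tau/2+3k\beta\tau\le0.51\tau$. It therefore rises by at least $0.49\beta\tau$ in each of the first $4k$ steps, and falls by at most $1.51\beta\tau$ in each of the last $k$. Hence $y\ge\tau/2$ throughout. The sum of $s-g$ over the push lies in $[12sk,12.5sk]$, so $0.47s\le x\le s$ throughout. Every step of the push is thus open, and together they raise the height by at least
\[
\eta\,(24sk-2s/k-10sk)\ge12\eta sk .
\]

The next coast has the opposite sign. While $y\ge\tau/2$, it now falls by at least $1.5\beta\tau$ per step. So this coast has at most $2k+1\le3k$ open steps, including its last step. Each loses height at most $2\eta s$. Each closed step loses at most $2\eta(s^2+\tau^2)\le4\eta s^2$. A push and the following coast therefore last at most $3/\beta$ steps, and gain height at least
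\[
6\eta sk-8\rho s^2\ge5d\rho s .
\]
No step loses more than $2\eta s$, so throughout the climb
\begin{equation}\label{eq:climb}
F_t\ge d\eta st-7s .
\end{equation}

\emph{The descent.} Stop the climb after the first coast that ends at a time at least $T/4$. Raise $g$ to $S$ in increments of $s/k$, the last possibly smaller. Keep $h=\pm\tau$ until this is done and at least $4k$ steps have passed. Then move $h$ linearly to $0$ in $k$ steps. As in a push, all these steps are open. From then on keep $(g,h)=(S,0)$. Within $\lceil1/\beta\rceil$ more steps, $|y|$ falls below $\tau/2$ and the gate closes for good.

This transition takes at most $Sk/s+5k+\lceil1/\beta\rceil\le2/\eta$ steps, so it loses height at most $4S$. It ends by time $T/4+3/\beta+2/\eta\le T/2$. The remaining steps up to time $T$ lose at most $2\Lambda S^2\le d\Lambda s/4$. By~\eqref{eq:climb}, $F_t\ge-6S$ for all $t\le T$.

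\emph{The loss.} The gradient changes only across open steps. These have length $\sqrt2\eta$, and the change is at most $3\sqrt2s/k$. So condition (i) holds with $\ell=1/16$. Every $\Phi_t$ makes an angle of at most $\pi/4$ with $I$, so (ii) holds with $A=\sqrt2$. We may take $B=2S$. Lemma~\ref{lem:int} gives a $1$-smooth, $1$-Lipschitz $F$ with $F(0)=0$ and $\inf F\ge-6S-64S^2\ge-1$. On this loss MiMuon follows the prescribed path, and its gradient is $SI$ for at least half of the steps.
\end{proof}

The other examples use three tools. First, let $\Psi(v)=v$ for $v\ge-1/2$, continued by $\Psi'(v)=\max\{0,v+3/2\}$ for $v\le-1/2$. It is $1$-Lipschitz and $1$-smooth, with infimum $-1$. Second, fix a smooth $\theta$ that is the identity on $[-1,1]$ and has $|\theta|\le2$, $|\theta'|\le1$ and $|\theta''|\le C$. Put $\theta_A(u)=A\theta(u/A)$. Third, let the samples $\xi_t$ be uniform signs. A weighted sum $X$ of them is symmetric and has $\E X^4\le3(\E X^2)^2$, so the Paley--Zygmund inequality gives
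\begin{equation}\label{eq:pz}
\Pr\big(X\ge\tfrac12\sqrt{\E X^2}\big)=\Pr\big(X\le-\tfrac12\sqrt{\E X^2}\big)\ge\tfrac3{32}.
\end{equation}

\begin{lemma}[Climbing by noise]\label{lem:noise}
Let $s=c_0\sqrt\beta$ for a small enough absolute constant $c_0$. If $\tau\le s/2$ and $\Lambda\ge1/s$, then $\Err\ge c\beta^{1/4}$.
\end{lemma}

\begin{proof}
In this proof the constants $C$ do not depend on $c_0$. Put
\[
\mu=20c_0,\qquad S=\sqrt s/40,\qquad D=\Lambda S,\qquad \bar p=\Lambda/100 .
\]
For small $c_0$, the quantities $S/s$, $D$ and $\Lambda$ are large. Let $\varphi(0)=0$. Let $\varphi'$ equal $s$ up to $\bar p$, equal $-S$ beyond $\bar p+D$, and be linear in between. Let $\chi$ be smooth and nondecreasing, equal to $3s$ up to $\bar p+2D$ and to $1$ beyond $\bar p+3D$, with $|\chi'|\le2/D$ and $|\chi''|\le C/D^2$. Define
\begin{align*}
\tilde F(W)&=2\varphi(p)+\tau\,(1-\chi(p))\,\theta_{\Lambda\tau}(q),\\
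f(W;\xi)&=\Psi(\tilde F(W))+\mu\xi\,\theta_{10\Lambda}(2p-\tau q).
\end{align*}
The function $\tilde F$ is $CS$-Lipschitz and $(C/\Lambda)$-smooth, and $\tilde F(0)=0$. So both assumptions hold. Up to time $T$ the iterates stay in the linear range of $\theta_{10\Lambda}$. We first analyze the run with $\Psi$ replaced by the identity, and restore $\Psi$ at the end.

\emph{The gate.} Define $z_0=0$, $\nu_0=1$ and
\[
z_t=(1-\beta)z_{t-1}+\beta\mu\xi_t,\qquad \nu_t=(1-\beta)\nu_{t-1}+\beta\chi(p_{t-1}).
\]
Then $|z_t|\le\mu<1/2$ and $3s\le\nu_t\le1$. Suppose inductively that $|q_j|\le\eta\tau j$ for $j<t\le T$. At these points the stochastic gradient is
\[
\big(\varphi'(p)-\tfrac\tau2\chi'(p)q+\mu\xi\big)I+\tfrac\tau2\big(1-\chi(p)-\mu\xi\big)Z ,
\]
and $|\frac\tau2\chi'(p)q|\le\tau^2/S\le s$. Therefore
\[
-2S\le x_t-z_t\le2s,\qquad y_t=\tfrac\tau2(1-\nu_t-z_t)\in(-\tau/2,\tau).
\]
An open step needs $y_t\ge\tau/2$, that is, $z_t\le-\nu_t$. Conversely, this inequality gives $x_t\le-s$, so by~\eqref{eq:2x2} the step is open and $\Phi_t=-I$. An open step thus adds $\eta$ to $p$ and fixes $q$. A closed step adds $-\eta(x_t,y_t)$ to $(p,q)$. This completes the induction.

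\emph{A good event.} Let $\psi$ equal $1$ on $(-\infty,-5]$, equal $0$ on $[-4,\infty)$, and be linear in between. We claim that with probability at least $1/2$, for all $t$,
\begin{equation}\label{eq:good}
\sum_{j\le t}\psi(z_j/s)\ge\frac t{20}-\frac C\beta,\qquad \sum_{j\le t}|z_j/s|\le21t+\frac C\beta .
\end{equation}
The variance of $z_j/s$ is at most $400$, and it is at least $100$ for $j\ge1/\beta$. So $\E|z_j/s|\le20$ for all $j$, and~\eqref{eq:pz} gives $\E\psi(z_j/s)\ge3/32$ for $j\ge1/\beta$. Changing one sign changes either sum by at most $40/\sqrt\beta$. By McDiarmid's inequality, a deviation $u$ from the mean has probability at most $2\exp(-\beta u^2/(800t))$. Let $k=\lceil1/\beta\rceil$, and apply this with $t=ik$ and $u=(i/25+C_1)k$. Then $\beta u^2/t\ge i/625+2C_1/25$, so for large $C_1$ the failure probabilities of the two sums, over all $i\ge1$, add up to at most $1/2$. Monotonicity of the sums covers the remaining $t$.

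From now on assume~\eqref{eq:good}. The closed steps up to time $t\le T$ decrease $p$ by a total of at most $s(23\eta t+C)\le D$. They increase it by a total of at most $2S\eta t+s(21\eta t+C)\le3D$.

\emph{The climb.} Let $t_1$ be the first time with $p_t\ge\bar p+2D$. For $\ln(1/s)/\beta\le t\le t_1$ we have $\nu_t\le4s$, so step $t$ is open whenever $\psi(z_t/s)>0$. Hence
\begin{equation}\label{eq:ramp}
p_t\ge\eta t/25-C\ln(1/s)\qquad\text{for }t\le\min\{t_1,T\}.
\end{equation}
Since $\Lambda\ge1/s$, the right side exceeds $\bar p+2D$ at $t=\lfloor T/2\rfloor$. So $t_1\le T/2$.

\emph{The descent.} For $t_1\le t\le T$ we have $p_t\ge\bar p+D$, and hence $\|\nabla\tilde F(W_t)\|\ge\sqrt2(S-s)\ge S$. After $k$ consecutive iterates with $p\ge\bar p+3D$, we have $\nu_t\ge1-1/e>\mu$, and the gate is closed. So $p_t\le\bar p+3D+\eta k+3D\le\bar p+7D$ for all $t\le T$.

\emph{Restoring $\Psi$.} We have $\tilde F(W_t)\ge2\varphi(p_t)-\eta t\tau^2$. If $p_t\ge\bar p$, this is at least
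\[
2s\bar p-14DS-\Lambda s^2=\Lambda s\big(\tfrac1{50}-\tfrac{14}{1600}-s\big)>0 .
\]
If $p_t<\bar p$, then $t<t_1$, and~\eqref{eq:ramp} gives $\tilde F(W_t)\ge-Cs\ln(1/s)\ge-1/2$. On the good event, $\Psi$ therefore changes neither the iterates nor their gradients. It follows that $\Err\ge S/4$.
\end{proof}

\restate{th:low}{For the gap test: (a) $\Err\ge c\min\{1,\sqrt{b_0}\}$; (b) if $\tau\le c\delta$, then $\Err\ge c\min\{1,\sqrt b\}$.}

\begin{proof}
(a) In the next two examples all momenta are multiples of $I$, so every step is closed.

Take $f=\Psi(2sp)$ with $s=\frac12\min\{1,\Lambda^{-1/2}\}$. Since $0\le x_t\le s$, we have $2sp_t\ge-2\Lambda s^2\ge-1/2$. The gradient therefore stays equal to $sI$, and
\begin{equation}\label{eq:lin}
\Err\ge\tfrac12\min\{1,\Lambda^{-1/2}\}.
\end{equation}

It remains to prove $\Err\ge c\sqrt\eta$ when $\Lambda\ge6$. Let $s=\sqrt\eta/40$, let $\varphi'(p)$ be $p$ clipped to $[-s,s]$, and take $f=2\varphi(p)+\xi\,\theta_{10\Lambda}(p)$. Both assumptions hold. Let $k=\lceil2/\eta\rceil\le T/2$. For $k\le t\le T$, unrolling the iteration writes $p_t$ as a sum of three terms. The first is determined at time $t-k$. The second comes from $\varphi'$ and has size at most $\eta ks\le3s$. The third is
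\[
X=-\frac\eta2\sum_{j=1}^k\big(1-(1-\beta)^j\big)\xi_{t+1-j}.
\]
At least $1/\eta$ of the indices have $j\ge1/\beta$, so $\E X^2\ge\eta/16$. By~\eqref{eq:pz}, with probability at least $3/32$, $X$ has size at least $5s$ and does not oppose the first term. Then $|\varphi'(p_t)|=s$, as required.

(b) By~\eqref{eq:lin} it suffices to prove $\Err\ge c\sqrt\delta$. If $\sqrt\beta\ge\rho$ or $\beta>10^{-3}$, then $\sqrt\beta\ge c\delta$, and we use Lemma~\ref{lem:noise}. Otherwise $\rho\ge\delta/2$, and we use Lemma~\ref{lem:lag}. In either case, if the hypothesis on $\Lambda$ fails, then~\eqref{eq:lin} already gives the bound.
\end{proof}

\subsection{The Tuned Rate}
\restate{th:tuned}{For the gap test, $c\varrho\le\inf\Err\le C\varrho\sqrt{\ln T}$, without the logarithm if $\tau\le T^{-1/4}$.}

\begin{proof}
Note that $\varrho=\max\{T^{-1/4},\min\{T^{-1/8},(T\tau^3)^{-1/2}\}\}$. Since $b_0\ge T^{-1/2}$, Theorem~\ref{th:low}(a) gives $\Err\ge cT^{-1/4}$. Next, $b^4\ge\frac1{\eta T}\cdot\rho\cdot\beta=1/T$. So if $\tau\le c\delta$, Theorem~\ref{th:low}(b) gives $\Err\ge cT^{-1/8}$. Otherwise $\eta=\rho\beta\le\delta^3\le C\tau^3$, and~\eqref{eq:lin} gives $\Err\ge c\min\{1,(T\tau^3)^{-1/2}\}$.

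For the upper bound with $\tau\le T^{-1/4}$, use Theorem~\ref{th:up}(a) with $\eta=T^{-3/4}$ and $\beta=T^{-1/2}$. For larger $\tau$, use Theorem~\ref{th:up}(b) with $\beta=c^2\tau^2/\ln T$ and $\eta=\min\{c\tau\beta,T^{-1/2}\}$.
\end{proof}

\section{Safety Analysis}
With exact gradients, $G_{t-1}=M_t+\frac{1-\beta}\beta(M_t-M_{t-1})$. For an $L$-smooth loss this gives
\begin{equation}\label{eq:energy}
F(W_t)-F(W_{t-1})+\frac{\eta(1-\beta)}\beta\ip{\Phi_t}{M_t-M_{t-1}}\le-\eta\ip{\Phi_t}{M_t}+\frac{L\eta^2}2\|\Phi_t\|^2 .
\end{equation}
A potential makes the inner products on the left telescope, up to a small error. Without one, we can make their sum negative around a loop and then repeat the loop.

\subsection{The Dichotomy}
\restate{th:dich}{An update map with a potential is safe. One without a potential is unsafe: for $\beta\le\beta_0$, some nonnegative, $C$-Lipschitz, $(C\beta/\eta)$-smooth $F$ has $F(0)\le C\eta/\beta$ and $F(W_t)\ge\eta t$ for all $t$.}

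\begin{proof}
\emph{Step 1: a potential $K$ implies safety.} Here $C$ depends on $\Phi,B,R$. We have $\|M_t\|\le B$, $\|\Phi_t\|\le C$ and $\|G_t-G_{t-1}\|\le C\beta$. So the first differences of $M_t$ have norm at most $C\beta$, and the second differences at most $C\beta^2$. Let $k=\lceil1/\beta\rceil$. Let $\varepsilon(\beta)$ be the supremum of
\[
\Big|\sum_{j=1}^k\ip{\Phi(X_j)}{X_j-X_{j-1}}-K(X_k)+K(X_0)\Big|
\]
over all sequences $X_0,\dots,X_k$ that obey these three bounds on $M_t$.

We claim that $\varepsilon(\beta)\to0$. Take such sequences along any $\beta\to0$, and interpolate them linearly with $X_j$ at time $j/k$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly, together with its derivatives, to a $C^{1,1}$ curve $\gamma$. For each $u$, all limit points of $\Phi(X_{\lceil uk\rceil})$ lie in $\bar\Phi(\gamma(u))$. By Definition~\ref{def:pot} and bounded convergence, the sums tend to $K(\gamma(1))-K(\gamma(0))$. This proves the claim.

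Sum~\eqref{eq:energy} in blocks of length $k$. Since $F$ is bounded below and $K(M_t)$ is bounded,
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\ip{\Phi_t}{M_t}\le\varepsilon(\beta)+C\beta .
\]
By the definition of an update map, $\bar m=\limsup_T\frac1T\sum_{t\le T}\|M_t\|$ then tends to zero with $\beta$, uniformly in $\eta$ and $F$. Now fix $\epsilon>0$ and let $l=\lceil\epsilon/\beta\rceil$. We have
\[
\sum_{j=t}^{t+l-1}G_j=\frac{M_{t+l}-M_t}\beta+\sum_{j=t}^{t+l-1}M_j ,
\]
and each $G_j$ here is within $C\epsilon$ of $G_t$. Hence $\limsup_T\frac1T\sum_{t<T}\|G_t\|\le C\epsilon+(1+2/\epsilon)\bar m$. Let $\beta\to0$ and then $\epsilon\to0$.

\emph{Step 2: without a potential, some small loop has negative circulation.} Define
\[
\mathcal I(\gamma)=\int\min_{V\in\bar\Phi(\gamma(u))}\ip V{\gamma'(u)}\,du .
\]
The integrand is bounded, and it is piecewise lower semicontinuous because $\bar\Phi$ has a closed graph. Suppose that every nonzero point has a ball around it in which all closed curves have $\mathcal I\ge0$. We construct a potential.

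Traversing a short arc forward and backward shows that the minimum over $V$ equals the maximum almost everywhere on $\{\gamma\ne0\}$. The same holds on $\{\gamma=0\}$, where $\gamma'=0$ almost everywhere. So reversing a curve changes the sign of $\mathcal I$, and $\mathcal I$ vanishes on closed curves in these balls. Put $K(M)=\mathcal I([0,M])$. For linearly independent $M,M'$, the trapezoid with vertices $\epsilon M,M,M',\epsilon M'$ avoids $0$. Dividing it into small triangles shows that its boundary has $\mathcal I=0$. Letting $\epsilon\to0$ gives
\[
K(M')-K(M)=\mathcal I([M,M']).
\]
For dependent $M,M'$ this follows from additivity. Thus $K$ is locally Lipschitz. Closing a short arc with its chord shows that, away from $0$, $\mathcal I$ equals the increment of $K$ along the arc. Differentiating gives the chain rule almost everywhere on $\{\gamma\ne0\}$. On $\{\gamma=0\}$ both sides vanish almost everywhere. So $K$ is a potential.

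Consequently, if there is no potential, some $M^*\ne0$ has a closed curve with $\mathcal I<0$ in every ball around it.

\emph{Step 3: the path.} From here on, constants depend only on $\Phi$. Let $E=M^*/\|M^*\|$, and let $D$ bound $\|\Phi(M)\|$ for $\|M\|\le2\|M^*\|$. Near $M^*$ we have $\ip{\Phi(M)}{M^*}\ge\ip{\Phi(M)}M-D\|M-M^*\|$. So there are $c_1>0$ and a ball $\mathcal B$ around $M^*$, of radius at most $\|M^*\|/2$, such that $\ip{\Phi}E\ge c_1$ on the doubled ball and on the segment $[M^*/2,M^*]$.

Choose a closed curve $\gamma$ in $\mathcal B$ with $\mathcal I(\gamma)<0$. We may assume that it starts at $M^*$, because adding a segment in both directions cannot increase $\mathcal I$. Write $\mathcal I(\gamma)=-\iota$. By slowing down at the corners, make $\gamma$ a $1$-periodic $C^{1,1}$ map with $\gamma'(0)=0$.

Let $h=-\ln(1-\beta)$, which we take small. Put $\omega_0=\iota/(4D\|M^*\|+4)$, $N=\lceil\omega_0/h\rceil$ and $\omega=Nh\in[\omega_0,2\omega_0]$. For $\phi\in[0,h)$, define a path $\Gamma$ in four pieces.
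\begin{itemize}
\item On $[0,\ln2]$, $\Gamma(u)=2(1-e^{-u})M^*$.
\item On $[\ln2,1]$, it follows a fixed smooth arc in $\mathcal B$ that leaves $M^*$ with velocity $M^*$ and returns to $M^*$ at rest.
\item On $[1,1+\phi]$, it stays at $M^*$.
\item Afterwards, $\Gamma(u)=\gamma((u-1-\phi)/\omega)$.
\end{itemize}
The $C^{1,1}$ norm of $\Gamma$ is at most $C$. Let $w(u)=\min_{V\in\bar\Phi(\Gamma(u))}\ip V{\Gamma'(u)}$. The sum $h\sum w(th)$ over $N$ consecutive integers $t\ge2/h$ does not depend on the block. Its average over $\phi$ is $-\iota$, so we can fix $\phi$ for which it is at most $-\iota$.

Set $M_t=\Gamma(th)$ for $th<2$. For $th\ge2$, use the definition of $\bar\Phi$ to choose $M_t$ with
\[
\|M_t-\Gamma(th)\|\le h^2,\qquad \ip{\Phi(M_t)}{\Gamma'(th)}\le w(th)+h .
\]
Define $G_{t-1}=M_{t-1}+(M_t-M_{t-1})/\beta$ and $W_t=W_{t-1}-\eta\Phi(M_t)$, so that~\eqref{eq:it} holds. Then
\begin{equation}\label{eq:G}
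G_{t-1}=\Gamma(th)+\Gamma'(th)+O(h),\qquad \|G_t-G_{t-1}\|\le Ch .
\end{equation}

\emph{Step 4: the loss.} We have $\ip{\Phi_j}E\ge0$ for all $j\ge1$, and $\ip{\Phi_j}E\ge c_1$ when $jh\ge0.3$. Also $G_0=\dots=G_t=2M^*$ unless $(t+1)h>\ln2$. In the latter case $th\ge0.6$, so for every $i<t$ at least half of the indices $j\in(i,t]$ have $jh\ge0.3$. This gives
\[
\|W_t-W_i\|\ge\tfrac12c_1\eta(t-i).
\]
Conditions (i) and (ii) of Lemma~\ref{lem:int} therefore hold with $\ell=C\beta/\eta$, $A=2D/c_1$ and $B=C$.

By~\eqref{eq:G}, for $th\ge2$ the heights satisfy
\[
F_t-F_{t-1}\ge\eta\big(-w(th)-2D\|M^*\|-Ch\big).
\]
Every $N$ consecutive such steps thus gain at least $\eta N(\iota/\omega-2D\|M^*\|-Ch)\ge\eta N$. Any single step changes the height by at most $C\eta$, so $F_t\ge\eta t-C\eta/\beta$ for all $t$. Apply Lemma~\ref{lem:int} and add the constant $C\eta/\beta$ to obtain the stated loss. Finally, $F_T\le\eta D\sum_{t\le T}\|G_t\|$, so the average gradient norm has lower limit at least $1/D$. Hence $\Phi$ is unsafe.
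\end{proof}

\subsection{The Safe Gates}
\restate{th:class}{(a) A safe gate equals $\alpha_i\circ Q$ almost everywhere on each $\mathcal R_i$. (b) A gate of exactly this form is safe if each $\alpha_i$ has finitely many discontinuities. (c) The gap and Frobenius tests are unsafe.}

\begin{proof}
Each $\Phi_a$ is an update map, since $\ip{\Phi_a(M)}M\ge\min\{\|M\|,\|M\|^2\}$.

(a) By Theorem~\ref{th:dich} there is a potential $K$. Restrict $J=K-\frac12\|\cdot\|^2$ to diagonal matrices with entries $\sigma\in(0,\infty)^r$. There $\Phi_a(M)-M=a\nabla Q$. So along every curve in this orthant,
\begin{equation}\label{eq:JQ}
(J\circ\gamma)'=a(\gamma)\,(Q\circ\gamma)'\quad\text{almost everywhere.}
\end{equation}
In the variables $z=\sigma-\mathbf 1$, a level set of $Q$ is the part of a sphere $\|z\|=\zeta$ on which all $z_i>-1$. By~\eqref{eq:JQ}, $J$ is locally constant on it. Split it into two parts.

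The part with $\max_iz_i\ge0$ is connected. Indeed, if $z_i\ge0$, we can shrink the other coordinates to zero while increasing $z_i$. The resulting points $\zeta e_i$ are joined through $\{z\ge0\}$. The part with all $z_i<0$ is connected as well, because it is convex in the variables $z_i^2$. When $Q<1/2$, these two parts are the intersections with $\mathcal R_2$ and $\mathcal R_0$. When $Q>1/2$ we have $\zeta^2<r-1$, and the second part, if nonempty, accumulates at the point $-\zeta(0,1,\dots,1)/\sqrt{r-1}$ of the first.

So each level set is connected within each region, and $J=H_i\circ Q$ on $\mathcal R_i$ for some function $H_i$. Away from $\sigma=\mathbf 1$ we have $\nabla Q\ne0$, so $H_i$ is locally Lipschitz at the corresponding values. Applying~\eqref{eq:JQ} on coordinate lines gives $a=H_i'\circ Q$ for almost every $\sigma$. The same holds for almost every matrix, because the singular values of a Gaussian matrix have a density.

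(b) Let $J(M)=\int_{1/2}^{Q(M)}\alpha_i$ on $\mathcal R_i$, and let $J=0$ on $\{Q=1/2\}$. This function is locally Lipschitz, since a segment between different regions meets $\{Q=1/2\}$. Every element of $\bar\Phi_a(M)$ has the form $M+\alpha(V-M)$, where $V$ is a subgradient of $\|\cdot\|_*$ at $M$ and $\alpha$ is a limiting value of $a$. Along a curve, the chain rule for convex functions gives $\ip{V-\gamma}{\gamma'}=(Q\circ\gamma)'$ for all such $V$, at almost every time.

Let $\mathcal N$ consist of $1/2$ and the discontinuities of the $\alpha_i$. Where $Q(\gamma)\notin\mathcal N$, we have $\alpha=a(\gamma)$ and $(J\circ\gamma)'=\alpha(Q\circ\gamma)'$ almost everywhere. Where $Q(\gamma)\in\mathcal N$, both $J\circ\gamma$ and $Q\circ\gamma$ take finitely many values, so both derivatives vanish almost everywhere. Thus $J+\frac12\|\cdot\|^2$ is a potential, and Theorem~\ref{th:dich} applies.

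(c) It suffices to find $\sigma\in(0,\infty)^r$ with $Q\ne1/2$ at which the boundary of the test is smooth and its normal is linearly independent of $\nabla Q=\mathbf 1-\sigma$. Near such a point, every level set of $Q$ crosses the boundary transversally, which contradicts (a). For the Frobenius test the normal is $\sigma$, and any point of norm $\tau$ with unequal entries and $Q\ne1/2$ will do. For the gap test take $\sigma=(3,3+\tau,3+3\tau,3+5\tau,\dots)$. The normal is $e_2-e_1$, while all entries of $\mathbf 1-\sigma$ are negative.
\end{proof}

\subsection{The Energy Test}
\restate{th:fix}{The energy test is safe. (a) With exact gradients and $\eta\le\tau/(rL)$, it has $F(W_t)\le F(0)$ and $\nabla F(W_t)\to0$. (b) It has $\Err\le Cb+2\tau$.}

\begin{proof}
If $M$ fails the test, then $\tau>Q(M)\ge\|M\|-\frac12\|M\|^2\ge\frac12\|M\|$. So $\|M\|<2\tau<1$. Define
\[
K(M)=\max\{\tfrac12\|M\|^2,\ \|M\|_*-\tau\}\ \text{ if }\|M\|<1,\qquad K(M)=\|M\|_*-\tau\ \text{ if }\|M\|>2\tau .
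\]
The two formulas agree on the overlap. So $K$ is locally convex, and hence convex. Also $K\ge0=K(0)$, and $\Phi_a(M)$ is a subgradient of $K$ at $M$. Theorem~\ref{th:dich} gives safety.

(a) Open steps have $\|M_t\|_*\ge\tau$, so every step has $\|\Phi_t\|^2\le(r/\tau)\ip{\Phi_t}{M_t}$. By~\eqref{eq:energy} and convexity, the quantity $F(W_t)+\frac{\eta(1-\beta)}\beta K(M_t)$ decreases by at least $\frac\eta2\ip{\Phi_t}{M_t}$ at step $t$. Therefore $F(W_t)\le F(0)$ and $\sum_t\ip{\Phi_t}{M_t}<\infty$. It follows that $M_t\to0$, and then $G_t=M_t+(M_{t+1}-M_t)/\beta\to0$.

(b) Every step has $\ip{\Phi_t}{M_t}\ge\|M_t\|-2\tau$. Combine this with~\eqref{eq:track}.
\end{proof}

\end{document}
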